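# Conditional Tensor Diffusion: A Short Proof of the Score-Learning and Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual Tucker Diffusion, introduced by Kong, Li, Mao, and Wu (2026), learns the conditional distribution of the missing entries of a tensor. Its main guarantee is a high-probability bound on the score error in terms of the Tucker ranks, the largest mode dimension, and an effective number of missing outcomes. We give a short, self-contained proof of this theorem for the same estimator. The approximating network is an explicit maximum of cones, the score class is discretized by rounding its parameters, and the statistical step is a one-sided Chernoff bound. No approximation theorem, covering-number theorem, or empirical-process inequality is invoked. The argument also removes the condition linking the stopping time to the factor strength. With a larger network, it improves the leading rate from $n^{-2/(r+5)}$ to $n^{-2/(r+3)}$, where $r$ is the core dimension. The distribution-recovery theorem follows from two classical facts about diffusions.

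## 1. Introduction

When part of a panel or tensor is treated, its control outcomes on that part go unobserved. Many decisions depend on the joint distribution of these outcomes given the untreated entries. Kong et al. (2026) estimate this distribution with a masked diffusion model whose only nonlinear component acts on a low-dimensional Tucker core. Their guarantees for distributions, weighted summaries, and prediction intervals all rest on one result, the conditional score generalization theorem of their Section 3.5. That theorem has a long proof, which also imports results on network approximation, covering numbers, and uniform deviations.

We prove the theorem from first principles. The structural starting point is that the noised missing outcomes and the rescaled observed outcomes form one Gaussian linear model. The two encoder branches then become a single weighted least-squares formula.

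Our bound contains the original one. Consider $n$ training tensors, core dimension $r$, largest mode dimension $p_{\max}$, effective dimension $d_{\mathcal T,\beta}$, and network accuracy $\epsilon$. Up to logarithms, the squared score error integrated over $[t_0,T]$ is at most

$$
\Big(\frac1{t_0}+T\Big)\Big\{\epsilon^2+d_{\mathcal T,\beta}\,\frac{\epsilon^{-(r+1)}+p_{\max}}{n}\Big\}.
$$

The original argument has $n\epsilon^2$ in the last denominator.

### 1.1. Contributions

The proof is shortened in three places. First, we compare each candidate score directly with a fixed approximator. The original proof controls raw losses in both directions up to a factor $1+a$. It therefore needs a four-term error decomposition, a bound on the irreducible denoising loss, and a choice of $a$. In a difference of losses the irreducible part cancels, and one lower-tail estimate suffices.

Second, we replace the perturbation analysis by one submultiplicative norm. The original proof tracks separate constants for the precisions, Gram matrices, encoder, network, score, and loss, and then combines three covers. Only the logarithm of the final constant matters, so it is enough to count the matrix operations that compute the loss.

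Third, we write the approximating network in closed form. It is bounded and Lipschitz on the whole space by inspection. It needs no partition of unity, approximate multiplication, rescaling, or input clipping.

### 1.2. Related Literature

*Diffusion models with low-dimensional structure.* The rate $n^{-2/(r+5)}$ and the raw-loss argument go back to M. Chen et al. (2023), who study data on a linear subspace. M. Chen et al. (2025) treat factor models. Kong et al. (2026) treat masked tensors, building on the unconditional Tucker analysis of Guo et al. (2026). The model, estimator, and score decomposition below are those of Kong et al., and theirs is the only earlier proof of the theorem that we know.

*Fast rates for score matching.* Bounding the variance of a loss difference by excess risks is classical in least squares (Lee et al. 1996). Oko et al. (2023) gave a fast-rate oracle inequality for denoising score matching, and Yakovlev and Puchkin (2025) identified a gap in its variance step. Valid arguments appear in the latter paper, in Stéphanovitch et al. (2025), and in Holk et al. (2024). Fu et al. (2026) apply Bernstein's inequality to pairs of elements of a net. Our concentration step is an elementary, one-sided version of these arguments. Those papers concern other score classes and do not give the dependence on $d_{\mathcal T,\beta}$ and $p_{\max}$ needed here.

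*Lipschitz approximation and parameter counting.* The maximum of cones is the extension formula of McShane (1934). Beck et al. (2022) realize it with ReLU networks; see also Hong et al. (2026). To meet the prescribed depth, we add cones with disjoint supports before taking maxima, a grouping similar to that of Yarotsky (2018). Counting sparse networks by rounding is standard (Schmidt-Hieber 2020), as is the product inequality for the bounded-Lipschitz norm (Dudley 2002, Section 11.2). We prove each of these ingredients in the form used.

*Organization.* Section 2 reviews masked diffusion. Section 3 states the model and the score guarantees, and Section 4 derives distribution recovery. Section 5 concludes. All proofs are in the Appendix.

*Notation.* Tensors are vectorized. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $u_+=\max(u,0)$. Positive constants $c,C$ may change from line to line. They depend only on the tensor order, the ranks, and the fixed constants in the assumptions, the network configuration, and the theorem statements. The symbol $\widetilde{\mathcal O}$ also hides powers of $\log n$, $\log p_{\max}$, $\log t_0^{-1}$, $\log\epsilon^{-1}$, and $\log\alpha_T^{-1}=T/2$, as in Kong et al. (2026).

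## 2. Masked Diffusion: Preliminaries

### 2.1. Forward Diffusion and Conditional Generation

Let $X\in\mathbb R^p$ be the vectorization of a $p_1\times\cdots\times p_D$ tensor of control outcomes. Fix a treated set $\mathcal T$ of $p_{\mathcal T}$ coordinates, and let $M$ be the diagonal projection onto it. The observed part is $X_{\mathcal C}=(I-M)X$. We identify vectors supported on $\mathcal T$ with elements of $\mathbb R^{\mathcal T}$.

The missing part evolves by $\mathrm dX_{\mathcal T,t}=-\frac12X_{\mathcal T,t}\,\mathrm dt+M\,\mathrm dW_t$ from $X_{\mathcal T,0}=MX$. Put $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. We store the pair $(X_{\mathcal T,t},X_{\mathcal C})$ in the single vector

$$
Y_t=X_{\mathcal T,t}+\alpha_tX_{\mathcal C}=\alpha_tX+\sqrt{h_t}\,MZ,
$$

where, for each fixed $t$, $Z\sim\mathcal N(0,I_p)$ is independent of $X$.

Let $P_t^{\mathcal T}(\cdot\mid X_{\mathcal C})$ be the conditional law of $X_{\mathcal T,t}$. The conditional score $s^*(Y_t,t)$ is the gradient of its log density at $X_{\mathcal T,t}$. Fix $0<t_0\le1$ and $T>t_0$. Given an estimate $\widehat s$, the generator solves

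$$
\mathrm d\widehat X_u=\Big\{\tfrac12\widehat X_u+\widehat s\big(\widehat X_u+\alpha_{T-u}X_{\mathcal C},\,T-u\big)\Big\}\mathrm du+\mathrm d\overline W_u,\qquad \widehat X_0\sim\mathcal N(0,I),
\tag{2.1}
$$

in $\mathbb R^{\mathcal T}$. The law of $\widehat X_{T-t_0}$ is denoted by $\widehat P_{t_0}^{\mathcal T}(\cdot\mid X_{\mathcal C})$.

### 2.2. Conditional Scores and Denoising Score Matching

Suppose that, given $X_{\mathcal C}$ and a latent variable, $X_{\mathcal T,t}$ is $\mathcal N(\mu,S)$ on $\mathbb R^{\mathcal T}$ with $S$ deterministic. Differentiating the mixture density under the integral gives Tweedie's formula,

$$
s^*(Y_t,t)=S^{-1}\{\mathbb E(\mu\mid Y_t)-X_{\mathcal T,t}\}.
\tag{2.2}
$$

Define the denoising loss and the score risk by

$$
\begin{aligned}
\ell(x;s)&=\int_{t_0}^T\mathbb E_Z\big\|s(\alpha_tx+\sqrt{h_t}MZ,t)+MZ/\sqrt{h_t}\big\|^2\mathrm dt,\\
\mathcal R(s)&=\int_{t_0}^T\mathbb E\|s(Y_t,t)-s^*(Y_t,t)\|^2\,\mathrm dt .
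\end{aligned}
$$

Kong et al. divide both by $T-t_0$, which does not affect minimizers.

With $X$ as the latent variable, (2.2) reads $s^*(Y_t,t)=\mathbb E(-MZ/\sqrt{h_t}\mid Y_t)$. Orthogonality then gives the identity of Vincent (2011): for square-integrable $s$ and $s'$,

$$
\mathbb E\{\ell(X;s)-\ell(X;s')\}=\mathcal R(s)-\mathcal R(s').
\tag{2.3}
$$

Since $h_t^{-1}\le1+1/t$, we also have

$$
\int_{t_0}^Th_t^{-2}\,\mathrm dt\le2H,\qquad H:=\frac1{t_0}+T.
\tag{2.4}
$$

## 3. Learning the Conditional Score

This section restates the model and estimator of Kong et al. (2026) in terms of $Y_t$ and then gives the guarantees.

### 3.1. Tucker Structure as a Single Linear Model

Let $r=\prod_dr_d$ and $\tau=p^{-\beta}:=\prod_dp_d^{-\beta_d}$ with $\beta_d\in[0,1]$, so that $1/p\le\tau\le1$. Set $p_{\max}=\max_dp_d$ and $d_{\mathcal T,\beta}=r+p_{\mathcal T}\tau$. Call a pair $(\Gamma,Q)$ *admissible* if

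$$
\Gamma=\Gamma_D\otimes\cdots\otimes\Gamma_1,\qquad Q=\operatorname{diag}(\omega_D)\otimes\cdots\otimes\operatorname{diag}(\omega_1),
$$

where $\Gamma_d\in\mathbb R^{p_d\times r_d}$ has orthonormal columns and $\omega_d\in[\sigma_{\min}^2,\sigma_{\max}^2]^{p_d}$, with $\sigma_{\min}>0$.

**Assumption 3.1 (Tensor factor model).** For an admissible pair $(A,Q^0)$, we have $X=Af+\sqrt\tau\,e$, where $f\in\mathbb R^r$ and $e\sim\mathcal N(0,Q^0)$ are independent.

For an admissible pair, define

$$
\Sigma_t=h_tM+\alpha_t^2\tau Q,\qquad V_t=(\Gamma^\top\Sigma_t^{-1}\Gamma)^{-1}.
$$

For a map $\zeta:\mathbb R^r\times[t_0,T]\to\mathbb R^r$, define

$$
s_{\Gamma,Q,\zeta}(y,t)=M\Sigma_t^{-1}\Big\{\Gamma\,\zeta\big(V_t\Gamma^\top\Sigma_t^{-1}y,\ t\big)-y\Big\}.
\tag{3.1}
$$

This is the masked Tucker score of Kong et al. Indeed, $\Sigma_t^{-1}=\Lambda_{\mathcal T,t}+\alpha_t^{-2}\Lambda_{\mathcal C}$ in terms of their two precision matrices. Hence $\Sigma_t^{-1}Y_t=\Lambda_{\mathcal T,t}X_{\mathcal T,t}+\alpha_t^{-1}\Lambda_{\mathcal C}X_{\mathcal C}$, which is the sum of their two encoder inputs.

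A superscript $0$ marks evaluation at $(A,Q^0)$. Put $g_t=V_t^0A^\top(\Sigma_t^0)^{-1}Y_t$ and $\xi(g,t)=\mathbb E(\alpha_tf\mid g_t=g)$.

**Proposition 3.1 (Score decomposition).** *Under Assumption 3.1, $g_t\mid f\sim\mathcal N(\alpha_tf,V_t^0)$ and $s^*=s_{A,Q^0,\xi}$.*

Only the core regression $\xi$ therefore has to be approximated.

### 3.2. The Score Class and Its Estimator

Fix $\epsilon\in(0,1)$. Let $R=C_R\sqrt{\log\{c_{\rm tail}r/(t_0\epsilon)\}}$ for sufficiently large constants $C_R$ and $c_{\rm tail}$, and let $\mathcal B=[-R,R]^r\times[t_0,T]$.

**Assumption 3.2 (Light-tailed core).** The core $f$ has a density that is at most $C_1e^{-C_2\|f\|^2/2}$ when $\|f\|\ge B_f$, for constants $B_f,C_1,C_2>0$.

**Assumption 3.3 (Regular core regression).** We have $V_t^0\preceq v_{\max}I_r$ on $[t_0,T]$. On $\mathcal B$, the map $\xi$ is $L_g$-Lipschitz in $g$ and $L_t$-Lipschitz in $t$. The quantities $L_g$, $L_t$, and $K_0=1+\sup_t\|\xi(0,t)\|$ are fixed constants.

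These conditions are among the hypotheses of the original theorem. We do not need its centering and covariance conditions on $f$. Assumption 3.2 is used only through its consequence that $\mathbb Ee^{c\|f\|^2}\le2$ for some $c>0$.

Let $\mathcal F_{\rm core}$ consist of the ReLU networks $\zeta:\mathbb R^r\times[t_0,T]\to\mathbb R^r$ with an affine output layer, depth at most $L$, width at most $m$, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. These networks must also satisfy $\|\zeta\|\le K$ and be $\gamma_g$-Lipschitz in $g$ and $\gamma_t$-Lipschitz in $t$. We use the original configuration, with fixed and sufficiently large implied constants:

$$
\begin{gathered}
m\asymp(1+L_gR)^r(1+TL_t)\,\epsilon^{-(r+1)},\qquad K\asymp K_0+L_gR,\qquad L\asymp1+\log(K/\epsilon),\\
J\asymp mL,\qquad \kappa\asymp\max(K_0+L_gR,\ TL_t,\ T^{-1}),\qquad \gamma_g\asymp L_g,\qquad\gamma_t\asymp L_t.
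\end{gathered}
\tag{3.2}
$$

Fix $C_V\ge v_{\max}$. The score class is

$$
\mathcal S=\Big\{s_{\Gamma,Q,\zeta}:\ (\Gamma,Q)\text{ admissible},\ \sup_{t\in[t_0,T]}\|V_t\|_{\rm op}\le C_V,\ \zeta\in\mathcal F_{\rm core}\Big\}.
$$

Given $n\ge3$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, the estimator $\widehat s$ is any minimizer of $\sum_i\ell(X^{(i)};s)$ over $\mathcal S$.

### 3.3. Intrinsic-Dimensional Guarantees

*Approximating the core regression.* The first result supplies the score against which all candidates will be compared.

**Theorem 3.1 (Score approximation).** *Under Assumptions 3.1–3.3, some $s^\circ\in\mathcal S$ satisfies*

$$
\mathbb E\|s^\circ(Y_t,t)-s^*(Y_t,t)\|^2\le(r+1)\,\epsilon^2h_t^{-2}\qquad\text{for all }t\in[t_0,T].
$$

*In particular, $\mathcal R(s^\circ)\le2(r+1)H\epsilon^2$.*

*Reducing to finitely many scores.* All logarithmic factors are powers of

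$$
\Lambda=T+\log\frac{np}{t_0\epsilon},
$$

which $\widetilde{\mathcal O}$ absorbs because $p\le p_{\max}^D$.

**Proposition 3.2 (Envelope and finite reduction).** *Under Assumptions 3.1–3.3, there are a function $F$ on $\mathbb R^p$, a number $0<B_0\le CH\Lambda d_{\mathcal T,\beta}$, and a deterministic finite set $\mathcal S_0\subset\mathcal S$ with the following properties.*

*(a) $0\le\ell(\cdot\,;s)\le F$ for every $s\in\mathcal S$, and $\mathbb Ee^{F(X)/B_0}\le2$.*

*(b) For every $s\in\mathcal S$, some $s'\in\mathcal S_0$ satisfies $|\ell(\cdot\,;s)-\ell(\cdot\,;s')|\le F/n$.*

*(c) $\log|\mathcal S_0|\le C\Lambda^{r/2+4}\{\epsilon^{-(r+1)}+p_{\max}\}$.*

Thus $d_{\mathcal T,\beta}$ measures the size of the loss, while $\epsilon^{-(r+1)}+p_{\max}$ counts parameters.

*Learning from the training sample.* Combining these two results with a Chernoff bound gives the main theorem.

**Theorem 3.2 (Score generalization).** *Under Assumptions 3.1–3.3, with probability at least $1-1/n$,*

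$$
\mathcal R(\widehat s)\le C\Big(\frac1{t_0}+T\Big)\Big\{\epsilon^2+d_{\mathcal T,\beta}\,\Lambda^{r/2+6}\,\frac{\epsilon^{-(r+1)}+p_{\max}}n\Big\}.
\tag{3.3}
$$

*In particular, let $\delta_n=(r+12)\log\log n/(2\log n)$ and $\epsilon=n^{-(1-\delta_n)/(r+5)}$, with $n$ large enough that $\delta_n<1$. If $T-t_0\ge c_T$ for a fixed $c_T>0$, then with the same probability,*

$$
\frac{\mathcal R(\widehat s)}{d_{\mathcal T,\beta}(T-t_0)}
=\widetilde{\mathcal O}\left[\Big(\frac1{t_0}+T\Big)\Big\{n^{-\frac{2-2\delta_n}{r+5}}+p_{\max}\,n^{-\frac{r+3+2\delta_n}{r+5}}\Big\}\right].
\tag{3.4}
$$

Bound (3.4) is the theorem of Kong et al., without their condition $t_0>c_0^{-1}p^{-\beta}$. Choosing instead $\epsilon=n^{-1/(r+3)}$ in (3.3) replaces the expression in braces in (3.4) by $n^{-2/(r+3)}+p_{\max}/n$.

## 4. Recovering the Counterfactual Distribution

### 4.1. From Score Error to Distribution Error

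We use two classical facts. Neither enters the proof of Theorem 3.2.

**(F1) Time reversal** (Haussmann and Pardoux 1986). Let $\mathrm dN_t=-\frac12N_t\,\mathrm dt+\mathrm dW_t$ have a square-integrable initial value, and let $q_t$ be the density of $N_t$. On $[0,T-t_0]$, the process $\overline N_u=N_{T-u}$ satisfies
$$\mathrm d\overline N_u=\{\tfrac12\overline N_u+\nabla\log q_{T-u}(\overline N_u)\}\,\mathrm du+\mathrm d\overline W_u,$$
where $\overline W$ is a Brownian motion in the filtration of $\overline N$.

**(F2) Entropy of a drift** (Föllmer's inequality; see Lehec 2013, Proposition 1). Let $W$ be a Brownian motion on a filtered probability space, and let $v$ be progressively measurable with $\mathbb E\int\|v_u\|^2\mathrm du<\infty$. The law of $W+\int_0^\cdot v_u\,\mathrm du$ has relative entropy at most $\frac12\mathbb E\int\|v_u\|^2\mathrm du$ with respect to Wiener measure.

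For a fixed training sample, write

$$
\mathcal K=\mathbb E_{X_{\mathcal C}}\operatorname{KL}\big(P_{t_0}^{\mathcal T}(\cdot\mid X_{\mathcal C})\,\big\|\,\widehat P_{t_0}^{\mathcal T}(\cdot\mid X_{\mathcal C})\big).
$$

**Proposition 4.1 (Transfer bound).** *Under Assumptions 3.1–3.3, if $T\ge1$, then $\mathcal K\le\frac12\mathcal R(\widehat s)+Cpe^{-T}$.*

The change of measure is standard (S. Chen et al. 2023). We bound the initialization error by convexity, as in H. Chen et al. (2023), which avoids entropy contraction.

### 4.2. Recovery Rate for the Missing Outcomes

For a constant $c_L\ge r/4+4$, define

$$
\mathfrak R_n=(1+\log n+\log p_{\max})^{c_L}\Big[n^{-\frac{5(1-\delta_n)}{6(r+5)}}+\sqrt{p_{\max}}\;n^{-\frac{3r+8+7\delta_n}{6(r+5)}}\Big].
$$

**Theorem 4.1 (Distribution recovery).** *Let Assumptions 3.1–3.3 hold with $n$ and $\epsilon$ as in (3.4). Take $t_0\asymp n^{-(1-\delta_n)/(3r+15)}$ and $T=C_T(\log n+\log p_{\max})$ with $C_T\ge D$. With probability at least $1-1/n$,*

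$$
\mathcal K\le Cd_{\mathcal T,\beta}\,\mathfrak R_n^2,\qquad
\mathbb E_{X_{\mathcal C}}\operatorname{TV}\big(P_{t_0}^{\mathcal T}(\cdot\mid X_{\mathcal C}),\widehat P_{t_0}^{\mathcal T}(\cdot\mid X_{\mathcal C})\big)\le Cd_{\mathcal T,\beta}^{1/2}\,\mathfrak R_n .
$$

This is the recovery theorem in Section 4.2 of Kong et al., without their lower bound on $p^\beta$.

## 5. Conclusion

The score guarantee for Counterfactual Tucker Diffusion rests on three facts. The class contains a good approximator, it is described by few parameters, and its losses have an envelope of the order of the effective dimension. Each fact has a direct proof, and a Chernoff bound for loss differences combines them. We have not optimized the logarithmic factors, and we do not address whether the dependence on $t_0$ and $d_{\mathcal T,\beta}$ is sharp.

## References

Beck C, Jentzen A, Kuckuck B (2022) Full error analysis for the training of deep neural networks. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 25(2). arXiv:1910.00121.

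Chen H, Lee H, Lu J (2023) Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. *ICML*.

Chen M, Huang K, Zhao T, Wang M (2023) Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*.

Chen M, Xu R, Xu Y, Zhang R (2025) Diffusion factor models: Generating high-dimensional returns with factor structure. arXiv:2504.06566.

Chen S, Chewi S, Li J, Li Y, Salim A, Zhang AR (2023) Sampling is as easy as learning the score. *ICLR*.

Dudley RM (2002) *Real Analysis and Probability* (Cambridge University Press).

Fu G, Suzuki T, Lee WS, Nitanda A (2026) Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.

Guo et al. (2026) Work on unconditional Tucker diffusion, as cited in Kong et al. (2026).

Haussmann UG, Pardoux E (1986) Time reversal of diffusions. *Ann. Probab.* 14(4):1188–1205.

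Holk A, Strauch C, Trottner L (2024) Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563.

Hong R, Ghoukasian H, Kratsios A (2026) A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. arXiv:2609.03129.

Kong X, Li Z, Mao J, Wu B (2026) Conditional tensor diffusion: Distributional counterfactual learning and inference. arXiv:2609.25924.

Lee WS, Bartlett PL, Williamson RC (1996) Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory* 42(6):2118–2132.

Lehec J (2013) Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49(3):885–899.

McShane EJ (1934) Extension of range of functions. *Bull. Amer. Math. Soc.* 40(12):837–842.

Oko K, Akiyama S, Suzuki T (2023) Diffusion models are minimax optimal distribution estimators. *ICML*.

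Schmidt-Hieber J (2020) Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48(4):1875–1897.

Stéphanovitch A, Aamari E, Levrard C (2025) Generalization bounds for score-based generative models: A synthetic proof. arXiv:2507.04794.

Vincent P (2011) A connection between score matching and denoising autoencoders. *Neural Comput.* 23(7):1661–1674.

Yakovlev K, Puchkin N (2025) Generalization error bound for denoising score matching under relaxed manifold assumption. *COLT*. arXiv:2502.13662.

Yarotsky D (2018) Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

# Appendix: Technical Proofs

## EC.1. Proof of Proposition 3.1

We drop the superscript $0$. Given $f$, the vector $Y_t$ is $\mathcal N(\alpha_tAf,\Sigma_t)$, so $g_t$ is $\mathcal N(\alpha_tf,V_t)$. The likelihood of $f$ is proportional to

$$
\exp\big(\alpha_tf^\top V_t^{-1}g_t-\tfrac12\alpha_t^2f^\top V_t^{-1}f\big).
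$$

It involves $Y_t$ only through $g_t$, so $\mathbb E(\alpha_tf\mid Y_t)=\xi(g_t,t)$.

Because $\Sigma_t$ is diagonal, $X_{\mathcal T,t}$ and $X_{\mathcal C}$ are independent given $f$. We may therefore apply (2.2) with latent variable $f$, mean $\mu=\alpha_tMAf$, and $S$ the $\mathcal T$-block of $\Sigma_t$. This gives $s^*(Y_t,t)=M\Sigma_t^{-1}\{A\xi(g_t,t)-Y_t\}$. ∎

## EC.2. Proof of Theorem 3.1

*Step 1: a maximum of cones.* For $z=(g,t)$ and $z'=(g',t')$, put

$$
\rho(z,z')=L_g\|g-g'\|_1+L_t|t-t'|,\qquad b=K_0+\sqrt r\,L_gR,\qquad\eta=\frac{\epsilon}{2r+2}.
$$

On $\mathcal B$, each coordinate $\xi_i$ is $1$-Lipschitz for $\rho$ and satisfies $|\xi_i|\le b$.

Take the grid through $(0,t_0)$ with spacing $\eta/L_g$ in each core coordinate and $\eta/L_t$ in time. A direction whose Lipschitz constant is zero gets a single node. Let $\mathcal V$ be the set of nodes in $\mathcal B$. Every point of $\mathcal B$ is within $\rho$-distance $\epsilon/2$ of $\mathcal V$, and

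$$
|\mathcal V|\le(1+2L_gR/\eta)^r(1+L_tT/\eta).
$$

For all $z$, define

$$
c_{i,v}(z)=\{b+\xi_i(v)-\rho(z,v)\}_+,\qquad \zeta_i(z)=\max_{v\in\mathcal V}c_{i,v}(z)-b .
$$

Then $|\zeta_i|\le b$ and $\zeta_i$ is $1$-Lipschitz for $\rho$ everywhere. Thus $\|\zeta\|\le\sqrt r\,b$, and $\zeta$ is $rL_g$-Lipschitz in $g$ and $\sqrt rL_t$-Lipschitz in $t$.

For $z\in\mathcal B$, every cone is at most $b+\xi_i(z)$, and the cone at a nearest node is at least $b+\xi_i(z)-\epsilon$. Hence $|\zeta_i-\xi_i|\le\epsilon$ on $\mathcal B$.

*Step 2: the network.* Since $|u|=u_++(-u)_+$, each cone is computed by two hidden layers of fixed size. Its parameters are bounded by $\max(2b,L_t,TL_t)$.

The cone at a node with time $t_v$ vanishes unless $L_t|t-t_v|<2b$. Group together the nodes that have the same core coordinates and whose time indices agree modulo $\lceil4b/\eta\rceil$. At any point, at most one cone in a group is positive, so the maximum over a group is a sum. There are at most $(Cb/\epsilon)^{r+1}$ groups.

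Take the maximum of the group sums along a binary tree, using $\max(u,u')=(u-u')_++(u')_+$ for $u'\ge0$. The resulting network has depth $O(1+\log(b/\epsilon))$ and $O(|\mathcal V|)$ units and nonzero parameters. All bounds in (3.2) are met, so $s^\circ:=s_{A,Q^0,\zeta}\in\mathcal S$.

*Step 3: the error.* Proposition 3.1, the tail condition on $f$, and $V_t^0\preceq v_{\max}I$ give $\mathbb P(\|g_t\|_\infty>R)\le Ce^{-cR^2}$. Also $\|\zeta\|\le CR$, and Jensen's inequality gives $\mathbb E\|\xi(g_t,t)\|^4\le\mathbb E\|f\|^4\le C$. These constants do not depend on $C_R$ or $c_{\rm tail}$. Applying Step 1 inside the box and Cauchy–Schwarz outside it,

$$
\mathbb E\|\zeta(g_t,t)-\xi(g_t,t)\|^2\le r\epsilon^2+CR^2e^{-cR^2/2}\le(r+1)\epsilon^2
$$

by the choice of $R$. Finally, $s^\circ-s^*=M(\Sigma_t^0)^{-1}A(\zeta-\xi)$ and $\|M(\Sigma_t^0)^{-1}A\|_{\rm op}\le h_t^{-1}$. This proves the first claim, and (2.4) gives the second. ∎

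## EC.3. Proof of Proposition 3.2

The configuration (3.2) implies

$$
K^2\le C\Lambda,\qquad L\le C\Lambda,\qquad J\le C\Lambda^{r/2+2}\epsilon^{-(r+1)},\qquad m,\kappa\le e^{C\Lambda}.
$$

We take $F=C_0H\Lambda d_{\mathcal T,\beta}\,U$, where $C_0\ge1$ is a sufficiently large constant and

$$
U(x)=1+\frac{\|Mx\|^2}{d_{\mathcal T,\beta}}+\frac{\|x\|^2}p .
$$

*Step 1: the envelope.* Fix $s\in\mathcal S$, and put $\nu_j=\alpha_t^2\tau Q_{jj}\le C\tau$. The residual in the definition of $\ell(x;s)$ vanishes off $\mathcal T$. By (3.1), its coordinate $j\in\mathcal T$ is

$$
\frac{(\Gamma\zeta)_j-\alpha_tx_j-\sqrt{h_t}Z_j}{h_t+\nu_j}+\frac{Z_j}{\sqrt{h_t}}
=\frac{(\Gamma\zeta)_j-\alpha_tx_j+\nu_jZ_j/\sqrt{h_t}}{h_t+\nu_j}.
$$

We have $\|\Gamma\zeta\|\le K$ and $(h_t+\nu_j)^2\ge\max(h_t^2,h_t\nu_j)$. The residual therefore has mean square at most

$$
3h_t^{-2}\big(K^2+\|Mx\|^2+C\tau p_{\mathcal T}\big).
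$$

Integrating with (2.4) gives $\ell(x;s)\le F(x)$.

Next, the factor model gives

$$
U(X)\le1+4\|f\|^2+\frac{2\tau}{d_{\mathcal T,\beta}}\sum_{j\in\mathcal T}e_j^2+\frac2p\sum_{j=1}^pe_j^2 .
$$

The right side combines the variables $1$, $\|f\|^2$, and $e_j^2$ with total weight at most $9$. For a common $c>0$, each of these variables $\chi$ satisfies $\mathbb Ee^{c\chi}\le2$. Convexity gives $\mathbb Ee^{cU(X)/9}\le2$, which proves (a).

*Step 2: dependence on the parameters.* Fix the network depth, and pad the hidden layers with zeros to width $m$. Collect the entries of all $\Gamma_d$, all $\omega_d$, and the network into a vector $\vartheta$. Let $\Theta$ be the set of vectors that satisfy the constraints defining $\mathcal S$. Both the length of $\vartheta$ and the magnitudes of its entries are at most $e^{C\Lambda}$.

For a matrix-valued map $G$ on $\Theta$, define the norm

$$
|G|_*=\sup_\vartheta\|G(\vartheta)\|+\sup_{\vartheta\ne\vartheta'}\frac{\|G(\vartheta)-G(\vartheta')\|}{\|\vartheta-\vartheta'\|_\infty}.
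$$

Transposition and entrywise ReLU do not increase it, and

$$
|GG'|_*\le|G|_*|G'|_*,\qquad|G\otimes G'|_*\le|G|_*|G'|_*,\qquad|G^{-1}|_*\le\sup_\vartheta\|G^{-1}\|_{\rm op}^2\,|G|_* .
$$

The first two rules follow by changing one factor at a time. The third follows from $G^{-1}=G^{-1}GG^{-1}$ and $G_1^{-1}-G_2^{-1}=G_1^{-1}(G_2-G_1)G_2^{-1}$.

Each parameter block has norm at most $e^{C\Lambda}$. Moreover, $\|\Sigma_t^{-1}\|_{\rm op}\le Cpe^T$ and $\|V_t\|_{\rm op}\le C_V$. A fixed number of applications of the rules therefore gives

$$
|\Gamma|_*,\ |\Sigma_t^{-1}|_*,\ |V_t|_*\le e^{C\Lambda}\qquad\text{for }t\in[t_0,T].
$$

For fixed $y$, the network input $z_0=(V_t\Gamma^\top\Sigma_t^{-1}y,t)$ then has $|z_0|_*\le e^{C\Lambda}(1+\|y\|)$. Each of the at most $C\Lambda$ layers satisfies $1+|z_l|_*\le e^{C\Lambda}(1+|z_{l-1}|_*)$.

By (3.1) and $h_t^{-1}\le2/t_0$, the residual in $\ell$ thus has norm at most $e^{C\Lambda^2}(1+\|x\|+\|Z\|)$. Its squared length is one more product. Integrating over $Z$ and $t$, we obtain

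$$
|\ell(x;\cdot)|_*\le Te^{C\Lambda^2}(1+\|x\|^2+p)\le e^{C_*\Lambda^2}F(x)
\tag{EC.1}
$$

for a constant $C_*$.

*Step 3: rounding.* Round every entry of $\vartheta$ down to a multiple of $e^{-C_*\Lambda^2}/n$. For each depth and each rounded vector that occurs, choose one $\vartheta\in\Theta$ with that rounding and put its score in $\mathcal S_0$. Property (b) follows from (EC.1).

A rounded vector has at most $J+Cp_{\max}$ nonzero entries. Each is specified by a position and a value, for which there are at most $e^{C\Lambda^2}$ choices. Hence

$$
\log|\mathcal S_0|\le\log L+C\Lambda^2(J+p_{\max}),
$$

which gives (c). ∎

## EC.4. Proof of Theorem 3.2

Write $\mathcal R^\circ=\mathcal R(s^\circ)$, let $\mathbb P_n$ denote the training-sample average, and set $B=4B_0\log n$. Proposition 3.2(a) gives $\mathbb EF\le B_0$, $\mathbb EF^2\le2B_0^2$, and $\mathbb P(F>B)\le2n^{-4}$. By Cauchy–Schwarz, $\mathbb E[F\mathbf 1\{F>B\}]\le B/n$.

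*Step 1: one candidate.* For $s\in\mathcal S$, define

$$
\Delta_s(x)=\{\ell(x;s)-\ell(x;s^\circ)\}\,\mathbf 1\{F(x)\le B\}.
$$

Then $|\Delta_s|\le B$, and (2.3) gives

$$
\mathbb E\Delta_s\ge\mathcal R(s)-\mathcal R^\circ-B/n .
$$

For fixed $x$, the two losses are squared $L^2$ norms of functions of $(t,Z)$ whose difference is $s-s^\circ$. Both norms are at most $\sqrt B$ when $F(x)\le B$. Factoring the difference of squares gives

$$
\mathbb E\Delta_s^2\le4B\int_{t_0}^T\mathbb E\|s(Y_t,t)-s^\circ(Y_t,t)\|^2\,\mathrm dt\le8B\{\mathcal R(s)+\mathcal R^\circ\}.
$$

Take $\lambda=1/(16B)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{-\lambda\Delta_s}\le\exp\big(-\lambda\mathbb E\Delta_s+\lambda^2\mathbb E\Delta_s^2\big)\le e^{-\lambda\mu_s},
\qquad\mu_s:=\tfrac12\mathcal R(s)-\tfrac32\mathcal R^\circ-\frac Bn .
$$

*Step 2: a union bound.* By independence, $\mathbb E\exp\{\lambda n(\mu_s-\mathbb P_n\Delta_s)\}\le1$. Markov's inequality shows that, with probability at least $1-1/(2n)$,

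$$
\mu_s\le\mathbb P_n\Delta_s+\frac{16B\log(2n|\mathcal S_0|)}n\qquad\text{for all }s\in\mathcal S_0.
\tag{EC.2}
$$

The probability that some $F(X^{(i)})$ exceeds $B$ is at most $2n^{-3}\le1/(2n)$. We work outside these two exceptional events.

*Step 3: the minimizer.* Let $s'\in\mathcal S_0$ be associated with $\widehat s$ by Proposition 3.2(b). The empirical loss of $\widehat s$ is at most that of $s^\circ$, so $\mathbb P_n\Delta_{s'}\le B/n$. By (2.3), we also have $\mathcal R(\widehat s)\le\mathcal R(s')+B/n$. Applying (EC.2) to $s'$ yields

$$
\mathcal R(\widehat s)\le3\mathcal R^\circ+\frac Bn\big\{5+32\log(2n|\mathcal S_0|)\big\}.
$$

Theorem 3.1, Proposition 3.2(c), and $B\le CH\Lambda^2d_{\mathcal T,\beta}$ now give (3.3).

For the value of $\epsilon$ in (3.4), we have $n\epsilon^{r+5}=n^{\delta_n}\ge1$. Therefore

$$
\frac{\epsilon^{-(r+1)}}n\le\epsilon^2=n^{-\frac{2-2\delta_n}{r+5}},\qquad
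\frac{p_{\max}}n\le\frac{p_{\max}}{n\epsilon^2}=p_{\max}\,n^{-\frac{r+3+2\delta_n}{r+5}}.
\tag{EC.3}
$$

Dividing (3.3) by $d_{\mathcal T,\beta}(T-t_0)$, with $d_{\mathcal T,\beta}\ge1$ and $T-t_0\ge c_T$, proves (3.4). ∎

## EC.5. Proof of Proposition 4.1

Fix the training sample and $X_{\mathcal C}$. The drift in (2.1) is continuous, and it is Lipschitz in the state uniformly in time. By Picard iteration, the endpoint of (2.1) is a measurable function $\Phi(\widehat X_0,\overline W)$ of the initial value and the driving path.

By (F1), the reversed forward process solves the same equation, started at $X_{\mathcal T,T}$ and driven by

$$
W'=\overline W+\int_0^\cdot(s^*-\widehat s)(Y_{T-u},T-u)\,\mathrm du .
$$

Thus $X_{\mathcal T,t_0}=\Phi(X_{\mathcal T,T},W')$. Apply data processing under $\Phi$, the chain rule for relative entropy, and (F2) conditionally on $X_{\mathcal T,T}$. Averaging over $X_{\mathcal C}$ gives

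$$
\mathcal K\le\tfrac12\mathcal R(\widehat s)+\mathbb E_{X_{\mathcal C}}\operatorname{KL}\big(P_T^{\mathcal T}(\cdot\mid X_{\mathcal C})\,\big\|\,\mathcal N(0,I)\big).
$$

The law $P_T^{\mathcal T}(\cdot\mid X_{\mathcal C})$ is a mixture of the laws $\mathcal N(\alpha_TMX,h_TI)$ on $\mathbb R^{\mathcal T}$. By convexity, the last term is at most

$$
\tfrac12\big\{e^{-T}\,\mathbb E\|MX\|^2+p_{\mathcal T}(h_T-1-\log h_T)\big\}\le Cpe^{-T},
$$

because $h_T-1-\log h_T\le e^{-T}$ for $T\ge1$. ∎

## EC.6. Proof of Theorem 4.1

The stated choices give $t_0\asymp\epsilon^{1/3}$, $\Lambda\le C(\log n+\log p_{\max})$, $H\le C\Lambda\epsilon^{-1/3}$, and $pe^{-T}\le1/n$. On the event of Theorem 3.2, Proposition 4.1 together with (3.3) and (EC.3) yields

$$
\mathcal K\le Cd_{\mathcal T,\beta}\,\Lambda^{r/2+7}\Big\{\epsilon^{5/3}+\frac{p_{\max}}{n\epsilon^{7/3}}\Big\}.
$$

The two terms in braces are the squares of the two bracketed terms in $\mathfrak R_n$, and $r/2+7\le2c_L$. This proves the relative-entropy bound. Pinsker's and Jensen's inequalities give the total-variation bound. ∎
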